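\documentclass[11pt]{amsproc}

\usepackage{amssymb, amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Completions for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many measurements must be added to a given family in order to do phase retrieval. Our first main theorem gives the exact number of generic subspaces, of any prescribed dimensions, needed to complete an arbitrary family of subspaces of $\R^N$ or $\C^N$. For a real frame this number has an explicit formula and is the minimal number of vectors, which corrects and extends a theorem of Cahill, Casazza, Jasper and Woodland. Subspaces can beat it only by a logarithmic term. A second main theorem shows that $2(p+q-1)$ vectors are needed to join families doing phase retrieval in $\C^p$ and $\C^q$ if and only if $\binom{p+q-2}{p-1}$ is odd. A third gives sharp bounds for completing real subspaces, and shows that the worst case occurs exactly in the dimensions of the Hopf fibrations and one trivial case. This answers a problem of the same authors in the negative.
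\end{abstract}

\maketitle

\section{Introduction}

Balan, Casazza and Edidin \cite{BCE} proved that $2N-1$ generic vectors do phase retrieval in $\R^N$ and that fewer never do. Conca, Edidin, Hering and Vinzant \cite{CEHV} proved that $4N-4$ generic vectors suffice in $\C^N$. The corresponding questions for subspaces were taken up in \cite{CCPW}, and the same generic counts were obtained for them by Edidin \cite{E} and by Wang and Xu \cite{WX}. The generic count need not be the minimum: Vinzant \cite{V} found eleven vectors which work in $\C^4$, and Huang and Kim \cite{HK} recently showed that eleven is optimal. Also recently, Li \cite{Li} proved that in every dimension there is a nonempty open set of families of $4N-5$ complex vectors which fail.

In all of this work the whole family may be chosen freely. Cahill, Casazza, Jasper and Woodland \cite{CCJW} asked how much has to be added to a family which is already given. Their Theorem 4.1 states a formula for the minimal number of vectors which complete a real frame. Their Theorem 4.3 gives the number $p+q-1$ for an orthogonal sum of spaces of dimensions $p$ and $q$. Both arguments go through the complement property, so they concern real vectors. For subspaces, their Theorem 5.1 gives a necessary condition for one more subspace to suffice, and their Problem 5.4 asks if it is sufficient. See \cite{TH} for recent work on phase and norm retrieval by subspaces.

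We treat the completion problem for arbitrary subspaces over both fields. Theorem \ref{generic} finds the exact generic count for every initial family and all dimensions of the added subspaces. For real vectors, Theorem \ref{real} evaluates this count and shows that it is the minimum. The formula in \cite[Theorem 4.1]{CCJW} turns out to be only a lower bound, which is already too small in $\R^4$. Theorem \ref{sums} treats orthogonal sums, where it decides for all $p$ and $q$ whether the generic count is minimal in the complex case. Theorem \ref{hopf} compares the cost of completing real subspaces with the cost of completing norm retrieving sequences inside them. It follows that a family can satisfy the condition of \cite[Theorem 5.1]{CCJW} and still need $N$ more vectors, and more than $N/2$ subspaces. We do not have a formula for the non-generic minimum for every family; by Theorem \ref{sums}, such a formula for subspaces would solve the classical existence problem for nonsingular bilinear maps.

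\section{Frame Theory and Bilinear Maps}

This section fixes notation and collects the known results which we use. Throughout, $\cH_N$ is $\R^N$ or $\C^N$, and the ambient dimension $N$ is at least $2$. We write $P_W$ for the orthogonal projection onto $W$, and $xy^*$ for the operator $z\mapsto\langle z,y\rangle x$. A family of subspaces $\cW=\{W_i\}_{i=1}^M$ is finite and possibly empty, and $P_i=P_{W_i}$. A vector is identified with its span, and a {\bf frame} is a spanning family of vectors.

\begin{definition}
The family $\cW$ does {\bf phase retrieval} if the equalities $\|P_ix\|=\|P_iy\|$, $1\le i\le M$, imply that $x=cy$ with $|c|=1$. It does {\bf norm retrieval} if they imply that $\|x\|=\|y\|$.
\end{definition}

We use the dimension theory of semialgebraic sets \cite[Sections 2.8, 2.9, 9.3]{BCR}. Such a set is a finite union of smooth manifolds and has the same dimension as its closure. The points over which a semialgebraic map has a fiber of given dimension form a semialgebraic set. If all fibers of a semialgebraic surjection $X\to Y$ have dimension at most $j$, then $\dim X\le\dim Y+j$, and likewise with both inequalities reversed. A property holds for {\bf generic} points of a manifold if it holds outside a closed semialgebraic set of smaller dimension.

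\begin{definition}
A bilinear map $B:\R^p\times\R^q\to\R^k$ is {\bf nonsingular} if $B(u,v)\ne0$ whenever $u\ne0$ and $v\ne0$. The least possible $k$ is denoted by $p\#q$.
\end{definition}

Clearly $p\#q\ge\max\{p,q\}$, and $p\#q$ is nondecreasing in $p$ and $q$. The next two facts can be found in \cite{Sh}.

\begin{theorem}\label{HS}
\begin{enumerate}
\item {\rm (Hopf, Stiefel)} If $p\#q\le k$, then $\binom ki$ is even for $k-q<i<p$.
\item {\rm (Hurwitz, Radon)} $(8a+1)\#16^a=16^a$ for all integers $a\ge0$.
\end{enumerate}
\end{theorem}

We also need a theorem of Davis \cite{D}. The statement below is \cite[Proposition 2.4 and Theorem 2.7]{DI}, with the generator $w_i$ written as $t^i$ and the generators with $i>2s$ set equal to zero.

\begin{theorem}[Davis]\label{davis}
Let $a,b,m,s\ge0$ be integers with $m>\max\{a,b\}$ and $a+b-m=3s$. If $(2a+1)\#(2b+1)\le2m$, then in $\mathbb Z[t]/(t^{2s+1})$ the element $\sum_{i=0}^{2s}(-1)^i\binom m{a-i}t^i$ is an integer combination of the elements
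\[ R_i=2^{\lfloor i/2\rfloor+1}\,t^i(1-t)^{-\lceil i/2\rceil},\qquad 0\le i\le2s.\]
\end{theorem}

The following consequence is essentially contained in Davis's work. We derive it in order to have an explicit constant.

\begin{corollary}\label{log}
If $n=p+q-1$, then $p\#q\ge n-6\log_2n$.
\end{corollary}

\begin{proof}
In Theorem \ref{davis}, multiply by $(1-t)^s$ and take the coefficient of $t^{2s}$. For $i<2s$ the polynomial $(1-t)^sR_i$ has degree $s+\lfloor i/2\rfloor<2s$, while $R_{2s}$ contributes $2^{s+1}$. So the conclusion of that theorem implies that $2^{s+1}$ divides $\sum_i\binom m{a-i}\binom s{i-s}=\binom{m+s}{a-s}$. Now let $\alpha,\beta\ge0$, and let $2^s$ be the exact power of $2$ dividing $\binom{\alpha+\beta}\alpha$. Taking $a=\alpha+s$, $b=\beta+s$ and $m=\alpha+\beta-s$ gives
\begin{equation}\label{eqdavis}
(2\alpha+2s+1)\#(2\beta+2s+1)>2(\alpha+\beta-s),
\end{equation}
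the case $m\le\max\{a,b\}$ being trivial.

We may assume $n\ge2$ and $p\le q$. Put $L=\lfloor\log_2(n/2)\rfloor$, $\alpha=\lfloor(p-1)/2\rfloor-L$ and $\beta=\lfloor(q-1)/2\rfloor-L$. If $\alpha<0$, then $p\le2L$ and $p\#q\ge q\ge n-2L$. Otherwise Kummer's theorem gives $2^s\le\max\{1,\alpha+\beta\}\le n/2$, so $s\le L$. Then \eqref{eqdavis} gives $p\#q>n-3-6L\ge n-6\log_2n$.
\end{proof}

Two further results from topology are used in the last section.

\begin{theorem}[Browder \cite{Br}]\label{browder}
Suppose $S^{N-1}$ is the total space of a smooth fiber bundle whose fiber is a closed connected manifold of dimension $j$, where $0<j<N-1$. Then $j=1$ and $2\mid N$, or $j=3$ and $4\mid N$, or $j=7$ and $N=16$.
\end{theorem}

\begin{theorem}[Pfister, Stolz; see \cite{St}]\label{stolz}
Let $f$ be a continuous map from the unit sphere of $\C^n$ to $\R^k\setminus\{0\}$ such that $f(\mathrm iu)=-f(u)$ for all $u$. Then $k\ge n+1$.
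\end{theorem}

\section{Completions which allow phase retrieval}

In this section we find the number of generic subspaces needed to complete an arbitrary family. We then compute it for real frames and compare it with the true minimum.

\begin{definition}
A family $\cE$ {\bf completes} $\cW$ if $\cW\cup\cE$ does phase retrieval. Let $\kappa(\cW)$ be the least number of vectors, and $\sigma(\cW)$ the least number of subspaces, which complete $\cW$. The {\bf ambiguity set} of $\cW$ is
\[ D(\cW)=\{xx^*-yy^*:\ \|P_ix\|=\|P_iy\|\text{ for all }i\},\]
and $d(\cW)$ is its dimension as a real semialgebraic set.
\end{definition}

This is the usual lifting of the problem to operators, as in \cite{BCMN}. The set $D(\cW)$ is invariant under real scalars, and each of its elements of rank two has one positive and one negative eigenvalue. The family $\cW$ does phase retrieval exactly when $D(\cW)=\{0\}$, that is, when $d(\cW)=0$. Moreover,
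\[ D(\cW\cup\cE)=\{Q\in D(\cW):\ \tr(P_EQ)=0\text{ for all }E\in\cE\}.\]

\begin{lemma}\label{dense}
If $\cW$ fails phase retrieval, then the elements of rank two are dense in $D(\cW)$.
\end{lemma}

\begin{proof}
By scaling, it is enough to approximate the elements $\pm xx^*$ of rank one. For these, $P_ix=0$ for all $i$. Hence for every $z$,
\[(z+x)(z+x)^*-(z-x)(z-x)^*=2(xz^*+zx^*)\in D(\cW).\]
This operator has rank two if $z\notin\lspan\{x\}$. Let $z\to\pm x/4$.
\end{proof}

The next lemma says that the projections of a fixed rank which do not detect an ambiguity $Q$ still detect every other direction.

\begin{lemma}\label{span}
Let $Q$ and $A$ be self-adjoint operators on $\cH_N$, with $Q$ indefinite of rank two, and let $1\le r\le N-1$. Suppose $\tr(PA)=0$ for every projection $P$ of rank $r$ with $\tr(PQ)=0$. Then $A\in\R Q$.
\end{lemma}

\begin{proof}
First, a real quadratic form $f$ which vanishes on the zero set of an indefinite form $g$ is a multiple of $g$. Indeed, if $g(x)>0>g(y)$, then the quadratic $t\mapsto g(x+ty)$ has two distinct real roots, so $t\mapsto f(x+ty)$ is a multiple of it. Thus $f(x)/g(x)=f(y)/g(y)$, and $f/g$ is constant where $g\ne0$.

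\smallskip
\noindent{\bf Case 1:} $r=N-1$.
Put $A'=(\tr A)I-A$ and $Q'=(\tr Q)I-Q$. On the range of $Q$ the operator $Q'$ has the same two eigenvalues as $Q$, so it is indefinite. Applying the hypothesis to $P=I-ww^*$ for unit vectors $w$ gives $A'=cQ'$. Taking traces gives $\tr A=c\tr Q$, and hence $A=cQ$.

\smallskip
\noindent{\bf Case 2:} $r\le N-2$.
Let $S\subset\ker Q$ have dimension $r-1$, and put $\tau_S=\tr(P_SA)$. Applying the hypothesis to $P=P_S+ww^*$ for unit vectors $w\perp S$, we get a real number $c_S$ such that
\[\langle(A+\tau_SI)w,w\rangle=c_S\langle Qw,w\rangle\quad\text{for all }w\in S^\perp.\]
Each $S^\perp$ contains the range of $Q$, on which $I$ and $Q$ are linearly independent. So $\tau_S=\tau$ and $c_S=c$ do not depend on $S$. Every $w$ is orthogonal to some such $S$, since $\dim(\ker Q\cap w^\perp)\ge N-3\ge r-1$. Therefore $A=cQ-\tau I$. Finally $\tau=\tr(P_SA)=-(r-1)\tau$, so $\tau=0$.
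\end{proof}

We can now prove our first main theorem.

\begin{theorem}\label{generic}
Let $\cW$ be any family of subspaces of $\R^N$ or $\C^N$, and let $d=d(\cW)$. Fix $r_1,\dots,r_k\in\{1,\dots,N-1\}$, and let $G$ be the manifold of families $\cE=\{E_j\}_{j=1}^k$ with $\dim E_j=r_j$.
\begin{enumerate}
\item For generic $\cE\in G$ we have $d(\cW\cup\cE)\le\max\{d-k,0\}$.
\item If $k<d$, then $d(\cW\cup\cE)\ge d-k$ on a nonempty open subset of $G$.
\end{enumerate}
Consequently, a generic $\cE\in G$ completes $\cW$ if $k\ge d$, and the completions are not even dense in $G$ if $k<d$.
\end{theorem}

\begin{proof}
(1) Let $Q\ne0$ be self-adjoint and $1\le r\le N-1$. The sums of $r$ of the $N$ eigenvalues of $Q$ cannot all vanish. So the analytic function $E\mapsto\tr(P_EQ)$ is not identically zero on the connected manifold of $r$-dimensional subspaces, and its zero set has codimension at least one. Projecting to the first coordinate, we see that
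\[X=\{(Q,\cE):\ \cE\in G,\ 0\ne Q\in D(\cW\cup\cE)\}\]
has dimension at most $d+\dim G-k$. Let $G'$ be the set of $\cE$ for which the inequality in (1) fails. Over each point of $G'$ the fiber of $X$ is nonempty and has dimension at least $d-k+1$. Hence $\dim G'<\dim G$.

(2) By Lemma \ref{dense}, $D(\cW)$ contains a smooth $d$-dimensional manifold $Y$ consisting of operators of rank two. Fix $Q\in Y$, and let $T$ be the tangent space of $Y$ at $Q$. We choose $E_1,\dots,E_k$ in turn so that $\tr(P_{E_j}Q)=0$ and the functionals $A\mapsto\tr(P_{E_j}A)$ are linearly independent on $T$. After $j-1$ choices, the common kernel of the functionals in $T$ has dimension $d-j+1\ge2$, so it contains some $A\notin\R Q$. Lemma \ref{span} gives $E_j$ of dimension $r_j$ with $\tr(P_{E_j}Q)=0$ and $\tr(P_{E_j}A)\ne0$, as required.

The resulting map $Y\to\R^k$ vanishes at $Q$ and is a submersion there. By the implicit function theorem, for every $\cE'\in G$ near $\{E_j\}_{j=1}^k$, the set $Y\cap D(\cW\cup\cE')$ contains a manifold of dimension $d-k$.
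\end{proof}

The dimension count in (1) is a familiar argument \cite{BCE,E,KW,WX}; the point of the theorem is that it is sharp for every $\cW$ and all ranks. For the empty family, $d$ equals $2N-1$ in $\R^N$ and $4N-4$ in $\C^N$. The case of (2) with $\cW$ empty and complex vectors gives \cite[Theorem 1.2]{Li}, which Li proved by applying the implicit function theorem at an explicit configuration. Lemma \ref{span} removes the need for such a configuration.

For the rest of this section the space is $\R^N$. Writing $x=u+v$ and $y=u-v$, as in \cite{E,WX}, gives
\begin{equation}\label{polar}
D(\cW)=\{uv^*+vu^*:\ \langle P_iu,v\rangle=0\text{ for all }i\}.
\end{equation}
Note that $uv^*+vu^*\ne0$ when $u$ and $v$ are nonzero.

\begin{definition}
A {\bf null pair} of $\cW$ is a pair of nonzero subspaces $U,V\subset\R^N$ with $P_iU\perp P_iV$ for all $i$. The {\bf defect} $\delta(\cW)$ is the maximum of $\dim U+\dim V-1$ over all null pairs. It is $0$ if there are none, that is, if $\cW$ does phase retrieval.
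\end{definition}

\begin{theorem}\label{real}
Let $\cW$ fail phase retrieval in $\R^N$, and put $\delta=\delta(\cW)$. Then
\[\delta\le\kappa(\cW)\le d(\cW)\quad\text{and}\quad\delta-6\log_2\delta\le\sigma(\cW)\le\kappa(\cW).\]
Moreover, if $\cW$ is a family of vectors $\{\varphi_i\}_{i=1}^M$ and $\rk I=\dim\lspan\{\varphi_i\}_{i\in I}$, then
\begin{equation}\label{formula}
\kappa(\cW)=d(\cW)=\delta=\max_{\substack{I\subset\{1,\dots,M\}\\ \rk I<N,\ \rk I^c<N}}\big(2N-1-\rk I-\rk I^c\big).
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{generic} gives $\kappa\le d$, and $\sigma\le\kappa$ is clear. Let $(U,V)$ be a null pair of dimensions $p$ and $q$ with $p+q-1=\delta$. Any $p+q-2$ vectors can be split into groups of sizes $p-1$ and $q-1$. Choose a nonzero $u\in U$ orthogonal to the first group and a nonzero $v\in V$ orthogonal to the second. By \eqref{polar} the enlarged family still fails, so $\kappa\ge\delta$.

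If $\{E_j\}_{j=1}^k$ completes $\cW$, then by \eqref{polar} the map $(u,v)\mapsto(\langle P_{E_j}u,v\rangle)_{j=1}^k$ is nonsingular on $U\times V$. Hence $\sigma\ge p\#q$, and Corollary \ref{log} applies.

For the \emph{moreover} part, let $\delta'$ be the maximum in \eqref{formula}, and put $U_I=(\lspan\{\varphi_i\}_{i\in I})^\perp$. For each $I$ occurring there, $(U_I,U_{I^c})$ is a null pair, so $\delta'\le\delta$. The condition in \eqref{polar} now reads $\langle u,\varphi_i\rangle\langle v,\varphi_i\rangle=0$ for all $i$. So $D(\cW)$ is the union, over these finitely many $I$, of the sets
\[\{uv^*+vu^*:\ u\in U_I,\ \|u\|=1,\ v\in U_{I^c}\}.\]
Each has dimension at most $\delta'$. Thus $d\le\delta'\le\delta\le\kappa\le d$.
\end{proof}

\begin{example}
The number stated in \cite[Theorem 4.1]{CCJW} is $N-\min\{\rk I^c:\rk I<N\}$. Consider the frame
\[\{e_1,\ e_2,\ e_1+e_2,\ e_3,\ e_4,\ e_3+e_4\}\subset\R^4.\]
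A non-spanning subset omits at least two of the first three vectors or at least two of the last three, so that number is $2$. However, given any two new vectors, put one with the first three and the other with the last three. Neither set spans, so phase retrieval fails. By \eqref{formula} the minimum is $3$. The discrepancy arises because the added vectors can be divided between the two sides of a partition.
\end{example}

\section{Phase retrieval on orthogonal sums}

In this section $\cH_N=\cH_p\oplus\cH_q$ with $p,q\ge1$, and $\cW=\cW_1\cup\cW_2$, where $\cW_1$ and $\cW_2$ are families of subspaces of $\cH_p$ and $\cH_q$ which do phase retrieval there. We determine exactly when a special choice can beat the generic count. The first step is a reduction to bilinear maps.

\begin{lemma}\label{corner}
We have $D(\cW)=\{uv^*+vu^*:u\in\cH_p,\ v\in\cH_q\}$. Moreover, $\cW$ is completed by $k$ subspaces of dimension at most $r$ if and only if there are linear maps $T_1,\dots,T_k:\cH_p\to\cH_q$ of rank at most $r$ such that the real bilinear map $(u,v)\mapsto(\re\langle T_ju,v\rangle)_{j=1}^k$ is nonsingular.
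\end{lemma}

\begin{proof}
The vectors with the same measurements as $x=u+v$ are $y=\alpha u+\beta v$ with $|\alpha|=|\beta|=1$. For these, $xx^*-yy^*=(\gamma u)v^*+v(\gamma u)^*$ with $\gamma=1-\alpha\bar\beta$. This proves the first claim.

Next, $\tr(P_E(uv^*+vu^*))=2\re\langle Tu,v\rangle$, where $T=P_{\cH_q}P_E|_{\cH_p}$ has rank at most $\dim E$. It remains to see that every $T$ of rank $r$ arises in this way, up to a positive factor, with $\dim E=r$. After scaling, $T$ has a singular value decomposition $T=\sum_{i=1}^r\cos\theta_i\sin\theta_i\,b_ia_i^*$. Let $E$ be spanned by the orthonormal vectors $\cos\theta_i\,a_i+\sin\theta_i\,b_i$.
\end{proof}

Nonsingular maps whose size depends on binary digits go back to Milgram \cite{Mi} and Lam, and it is known that $p\#q<p+q-1$ exactly when $\binom{p+q-2}{p-1}$ is even; see \cite[Chapter 12]{Sh}. To complete $\cW$ by vectors, however, we need every $T_j$ to have rank one. We achieve this by evaluating polynomials at points. The idea of using such evaluations to force symmetries of a rational function appears in the work of Bodmann and Hammen \cite{BH}.

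\begin{definition}
A {\bf test} is a pair $(z,c)\in\C^2$. A pair of polynomials $(u,v)$ {\bf passes} it if $\im\big(c\,u(z)\overline{v(z)}\big)=0$. A list of tests $(z_i,c_i)_{i=1}^k$ is {\bf $(m,l)$-effective} if no pair of nonzero real polynomials with $\deg u\le m$ and $\deg v\le l$ passes all of them. It is {\bf $(m,l)$-robust} if the $2k$ numbers $z_i,\bar z_i$ are distinct and, for $0\le j\le\min\{m,l\}$, deleting any $j$ tests leaves an $(m-j,l-j)$-effective list.
\end{definition}

\begin{lemma}\label{robust}
Let $m,l\ge0$.
\begin{enumerate}
\item A generic list of $k\ge m+l+1$ tests is $(m,l)$-effective.
\item If there is an $(m,l)$-effective list of length $k\ge m+l$, then there is an $(m,l)$-robust list of length $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the coefficient vectors of $u$ and $v$, so that $(u,v)\in S^m\times S^l$. The tests passed by a fixed pair form a proper real algebraic subset of $\C^2$. So the lists passed by some pair form a semialgebraic set of dimension at most $m+l+3k$. This is less than $4k$ when $k\ge m+l+1$, which proves (1).

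By compactness of $S^m\times S^l$, the effective lists form an open set. For $j\ge1$ and $k\ge m+l$ we have $k-j\ge(m-j)+(l-j)+1$. By (1), a generic member of this open set is therefore robust.
\end{proof}

\begin{lemma}\label{key}
If $\binom{m+l}m$ is even, then there is an $(m,l)$-robust list of length $m+l$.
\end{lemma}

\begin{proof}
By Lucas's theorem, the hypothesis says that the binary expansions of $m$ and $l$ have a $1$ in a common position. We use induction on $n=m+l$. Put $m'=\lfloor m/2\rfloor$, $l'=\lfloor l/2\rfloor$, $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$.

There is an $(m',l')$-robust list $(w_i,c_i)_{i=1}^b$. Indeed, if $m$ and $l$ are both odd, then $b=m'+l'+1$ and Lemma \ref{robust} applies. Otherwise $b=m'+l'<n$, the numbers $m'$ and $l'$ still share a binary $1$, and the induction hypothesis applies. Choose $z_i$ with $z_i^2=w_i$, and consider the $n$ tests
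\[(\mathrm i,1),\ (2\mathrm i,1),\ \dots,\ (a\mathrm i,1),\qquad(z_1,c_1),\ \dots,\ (z_b,c_b).\]
By Lemma \ref{robust}(2), it is enough to show that this list is $(m,l)$-effective.

Suppose that nonzero real polynomials $u,v$ of degrees at most $m,l$ pass it. The polynomial $g(t)=u(t)v(-t)-u(-t)v(t)$ is odd, has degree at most $n$, and satisfies $g(\mathrm iy)=2\mathrm i\im\big(u(\mathrm iy)\overline{v(\mathrm iy)}\big)$ for real $y$. So it has $2a+1>n$ zeros and vanishes identically. Thus $u/v$ is even, and we may write $u(t)/v(t)=r(t^2)/s(t^2)$ with $r,s$ real and coprime. Since $r(t^2)$ and $s(t^2)$ are also coprime,
\[u(t)=h(t)r(t^2),\qquad v(t)=h(t)s(t^2)\]
for a nonzero real polynomial $h$.

Let $j$ be the number of indices $i$ with $h(z_i)=0$. The numbers $z_i,\bar z_i$ are distinct because their squares are. As $h$ is real, $\deg h\ge2j$. Hence $\deg r\le m'-j$ and $\deg s\le l'-j$, and in particular $j\le\min\{m',l'\}$. For each of the other $b-j$ indices,
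\[0=\im\big(c_iu(z_i)\overline{v(z_i)}\big)=|h(z_i)|^2\im\big(c_ir(w_i)\overline{s(w_i)}\big),\]
so $(r,s)$ passes $(w_i,c_i)$. This contradicts robustness.
\end{proof}

This leads to our second main theorem.

\begin{theorem}\label{sums}
Let $\cW=\cW_1\cup\cW_2$ be as above, and put $C=\binom{p+q-2}{p-1}$.
\begin{enumerate}
\item In the real case, $\kappa(\cW)=d(\cW)=p+q-1$ and $\sigma(\cW)=p\#q$. If $C$ is odd, then $\sigma(\cW)=p+q-1$. If $C$ is even, then $p+q-2$ subspaces of dimension at most two complete $\cW$.
\item In the complex case, $d(\cW)=2(p+q-1)$. If $C$ is odd, then $\sigma(\cW)=\kappa(\cW)=2(p+q-1)$. If $C$ is even, then
\[2N-1-6\log_2(2N-1)\le\sigma(\cW)\le\kappa(\cW)\le2(p+q-1)-1.\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{corner}, $d(\cW)$ is the real dimension of the set of $p\times q$ matrices of rank at most one, which is as stated. Put $m=p-1$, $l=q-1$ and $n=m+l$. Identify $\cH_p$ and $\cH_q$ with the polynomials of degrees at most $m$ and $l$, by means of their coefficients.

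(1) Since $(\cH_p,\cH_q)$ is a null pair, Theorem \ref{real} gives the value of $\kappa$. Lemma \ref{corner} gives $\sigma=p\#q$, and the odd case follows from Theorem \ref{HS}(1). On real polynomials, the form $\im(c\,u(z)\overline{v(z)})$ has rank at most two. So the even case follows from Lemmas \ref{corner} and \ref{key}.

(2) Lemma \ref{corner} gives $\sigma\ge(2p)\#(2q)$, and Corollary \ref{log} gives the logarithmic bound. If $C$ is odd, then so is $\binom{2n+1}{2m+1}$. Theorem \ref{HS}(1) with $k=2n+1$ and $i=2m+1$ then shows that $\sigma\ge2n+2=d$. Since $\sigma\le\kappa\le d$, all three are equal.

Now let $C$ be even. On complex polynomials we have $\im(c\,u(z)\overline{v(z)})=\re\langle Tu,v\rangle$ for a complex linear $T$ of rank at most one. So it suffices to find $2n+1$ tests which no pair of nonzero \emph{complex} polynomials of degrees at most $m,l$ passes. Take an $(m,l)$-robust list $(z_i,c_i)_{i=1}^n$ from Lemma \ref{key}, and add the tests $(0,1),(1,1),\dots,(n,1)$.

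Suppose $(u,v)$ passes them all, and let $\tilde v$ be obtained from $v$ by conjugating its coefficients. The polynomial $u\tilde v$ has degree at most $n$ and is real at $n+1$ real points, so its coefficients are real. Hence $u/v=u\tilde v/(v\tilde v)=r/s$ with $r,s$ real and coprime. So $u=hr$ and $v=hs$ for a nonzero complex polynomial $h$. If $h$ vanishes at exactly $j$ of the distinct points $z_i$, then $\deg r\le m-j$ and $\deg s\le l-j$. Dividing by $|h(z_i)|^2$ shows that $(r,s)$ passes the other $n-j$ tests $(z_i,c_i)$. This contradicts robustness.
\end{proof}

In the complex case we always have $\sigma\ge2\max\{p,q\}>p+q-1$, so the existence statement in \cite[Theorem 4.3]{CCJW} holds only over $\R$. The next example shows that the logarithmic term in Theorem \ref{real} has the right order, even for frames.

\begin{example}
Let $p=8a+1$ and $q=16^a$, and let $\cW_1,\cW_2$ be real frames which do phase retrieval. By Theorems \ref{HS}(2) and \ref{sums}, $\sigma(\cW)=q$, while $\delta(\cW)=\kappa(\cW)=q+2\log_2q$.
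\end{example}

\section{Properties of subspaces which are hard to complete}

We now return to $\R^N$ and ask how far \eqref{formula} extends from vectors to subspaces. We first express the defect in terms of sequences inside the subspaces. The case $\delta=0$ of the next result is the real case of the classification in \cite[Theorem 3.15]{CCJW}, and we use the argument given there.

\begin{proposition}\label{norm}
For every family $\cW$ in $\R^N$ we have $\delta(\cW)=\max_\Phi\kappa(\Phi)$, where $\Phi=\bigcup_i\Phi_i$ and each $\Phi_i\subset W_i$ is a finite sequence doing norm retrieval in $W_i$. The maximum is attained by orthonormal bases.
\end{proposition}

\begin{proof}
By Theorem \ref{real}, $\kappa(\Phi)=\delta(\Phi)$. Let $(U,V)$ be a null pair of $\Phi$, and let $u\in U$ and $v\in V$. Then $P_i(u+v)$ and $P_i(u-v)$ have the same measurements with respect to $\Phi_i$, and hence the same norm. So $P_iu\perp P_iv$, and $(U,V)$ is a null pair of $\cW$.

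Conversely, let $(U,V)$ be a null pair of $\cW$. Extend an orthonormal basis of $P_iU$ to an orthonormal basis $\Phi_i$ of $W_i$. The vectors in $P_iU$ are orthogonal to $V$, and the others are orthogonal to $U$. So $(U,V)$ is a null pair of $\Phi$.
\end{proof}

Combining this with \eqref{formula}, we see that $\delta(\cW)\le1$ is equivalent to the following condition.
\begin{itemize}
\item[(H)] Whenever a union of orthonormal bases of the $W_i$ is split into two non-spanning sets, both sets span hyperplanes.
\end{itemize}
By \cite[Theorem 5.1 and Corollary 5.3]{CCJW}, $\sigma(\cW)\le1$ implies (H). Problem 5.4 of that paper asks for the converse, where we read the dimension bounds $M-2$ and $M-1$ printed there as $N-2$ and $N-1$. The following families, which come from the Hopf fibrations, will give the answer.

\begin{example}\label{lines}
Let $\mathbb A$ be the complex numbers, the quaternions or the octonions, of real dimension $j+1$. Identify $\R^N$ with $\mathbb A^n$, where $n=2$ for the octonions, and let $\mathcal L$ be the set of $\mathbb A$-lines, viewed as real subspaces. The octonionic lines are $\{0\}\times\mathbb A$ and $\{(x,ax):x\in\mathbb A\}$ for $a\in\mathbb A$. We also allow the trivial case $\mathcal L=\{\R^N\}$, with $j=N-1$.

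Each $x\ne0$ lies in exactly one $L_x\in\mathcal L$, and for fixed $L\in\mathcal L$ the number $\|P_Lx\|$ depends only on $L_x$ and $\|x\|$. In the complex and quaternionic cases this holds because $P_L$ commutes with scalars. For the octonions, the projection of $(x,bx)$ onto the line with parameter $a$ has squared norm
\[\frac{|x+\bar a(bx)|^2}{1+|a|^2}=|x|^2\,\frac{1+2\langle a,b\rangle+|a|^2|b|^2}{1+|a|^2},\]
and the cases involving $\{0\}\times\mathbb A$ are immediate. Conversely, if nonzero vectors $x,y$ satisfy $\|P_Lx\|=\|P_Ly\|$ for all $L\in\mathcal L$, then taking $L=L_x$ and $L=L_y$ shows that $\|x\|=\|y\|$ and $L_x=L_y$.

Choose a finite family $\cW\subset\mathcal L$ whose projections span $\lspan\{P_L\}_{L\in\mathcal L}$. Applying the above to $u+v$ and $u-v$, we find for $u\ne0$ that
\begin{equation}\label{eqlines}
\langle P_iu,v\rangle=0\text{ for all }i\quad\Longleftrightarrow\quad v\in L_u\cap u^\perp.
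\end{equation}
So a null pair consists of two orthogonal subspaces of one member of $\mathcal L$, and $\delta(\cW)=j$. Given any $N+j-2$ vectors, choose $u\ne0$ orthogonal to $N-1$ of them, and then a nonzero $v\in L_u\cap u^\perp$ orthogonal to the other $j-1$. This shows that $\kappa(\cW)\ge j+N-1$.
\end{example}

Our third main theorem shows that these examples are the worst possible, and that the worst case occurs in no other dimensions.

\begin{theorem}\label{hopf}
Every family $\cW$ of subspaces which fails phase retrieval in $\R^N$ satisfies
\[\delta(\cW)\le\kappa(\cW)\le d(\cW)\le\delta(\cW)+N-1.\]
Moreover, for $j\ge1$ the following are equivalent:
\begin{enumerate}
\item Some family in $\R^N$ has $\delta=j$ and $\kappa=j+N-1$.
\item Some family in $\R^N$ has $\delta=j$ and $d=j+N-1$.
\item $j=N-1$, or $j=1$ and $2\mid N$, or $j=3$ and $4\mid N$, or $j=7$ and $N=16$.
\end{enumerate}
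\end{theorem}

\begin{proof}
The first two inequalities are in Theorem \ref{real}. Put $j=\delta(\cW)$ and, for $u\ne0$, let $K_u=(\lspan\{P_iu\}_{i=1}^M)^\perp$. If $K_u\ne\{0\}$, then $(\R u,K_u)$ is a null pair, so $\dim K_u\le j$ for all $u\neq0$. By \eqref{polar}, $D(\cW)$ is a semialgebraic image of
\[Y=\{(u,v):\ \|u\|=1,\ v\in K_u\}.\]
Hence $d\le\dim Y\le N-1+j$. This also proves $(1)\Rightarrow(2)$, and together with Example \ref{lines} it proves $(3)\Rightarrow(1)$.

$(2)\Rightarrow(3)$: Suppose $d=N-1+j$. The unit vectors $u$ with $\dim K_u\ge j$ form an algebraic subset of the sphere, defined by minors. If it were a proper subset, it would have dimension at most $N-2$, and we would get $\dim Y\le N-2+j$. Therefore $\dim K_u=j$ for every $u\ne0$. If $j=N$, then all $P_i$ vanish and $\delta=2N-1>N$, a contradiction. The case $j=N-1$ is listed in (3), so we may assume $j\le N-2$.

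The operator $S=\sum_iP_i$ is positive definite, since a nonzero $u\in\ker S$ would have $K_u=\R^N$. So $\Sigma=\{u:\langle Su,u\rangle=1\}$ is diffeomorphic to $S^{N-1}$. Define
\[F:\Sigma\to\R^M,\qquad F(u)=(\|P_iu\|^2)_{i=1}^M.\]
Since $K_u\subset(Su)^\perp=T_u\Sigma$, the kernel of the derivative of $F$ at $u$ is exactly $K_u$. Thus $F$ has constant rank, and the connected components of its level sets are the leaves of a smooth $j$-dimensional foliation of $\Sigma$.

These leaves are compact. They have trivial holonomy, because $F$ is constant on leaves and injective on small transversals. By the local Reeb stability theorem \cite[Section 2.3]{MM}, a compact leaf with trivial holonomy has arbitrarily small saturated neighborhoods which are foliated as the product of the leaf with a disc. Hence the space of leaves is a Hausdorff manifold, and $\Sigma$ is a smooth fiber bundle over it with closed connected fibers of dimension $j$. Theorem \ref{browder} now gives (3).
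\end{proof}

In particular, the answer to \cite[Problem 5.4]{CCJW} is no, and the number of missing subspaces can grow linearly with the dimension.

\begin{corollary}\label{answer}
Every family in $\R^N$ which satisfies {\rm(H)} is completed by $2\lfloor N/2\rfloor$ generic vectors. For every even $N$ there is a family $\cW$ of planes in $\R^N$ which satisfies {\rm(H)} and has
\[\kappa(\cW)=N\quad\text{and}\quad\sigma(\cW)\ge N/2+1.\]
\end{corollary}

\begin{proof}
If $\delta\le1$, then Theorem \ref{hopf} gives $d\le N$, and $d\le N-1$ for odd $N$. So the first claim follows from Theorem \ref{generic}.

For $N=2n$, take the complex case of Example \ref{lines}, which has $\delta=1$ and $\kappa=N$. Let $J$ denote multiplication by $\mathrm i$ on $\R^N=\C^n$, and suppose $\{E_j\}_{j=1}^k$ completes $\cW$. By \eqref{polar} and \eqref{eqlines}, the map $f(u)=(\langle P_{E_j}u,Ju\rangle)_{j=1}^k$, formed with the real inner product, has no zero on the unit sphere. Since $J^2=-I$, we have $f(Ju)=-f(u)$. Theorem \ref{stolz} gives $k\ge n+1$.
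\end{proof}

For real frames, Theorem \ref{real} says that generic vectors are optimal and that subspaces save little. Both statements can fail when the initial family consists of subspaces.

\begin{example}
Let $n\ge3$, and start with a family in $\R^n\oplus\R^n$ as in Section 4. Using the proof of Lemma \ref{corner}, add the subspaces corresponding to a basis of the skew-symmetric $n\times n$ matrices. The remaining ambiguities are those whose off-diagonal block is $\pm aa^*$ with $a\in\R^n$, so $d=n$. No $n-1$ vectors complete this family, since $a\ne0$ can be chosen orthogonal to their first components. But the single subspace corresponding to $T=I$ completes it. Thus $\sigma=1$ and $\kappa=n$.

If instead we add the subspace corresponding to $T=\operatorname{diag}(1,-1,\dots,-1)$, then $a$ is confined to the cone $a_1^2=a_2^2+\dots+a_n^2$. The resulting family has $d=n-1$, but it is completed by the one vector $(e_1,e_1)$, so $\kappa=1$.
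\end{example}

Theorem \ref{sums} and Corollary \ref{answer} leave the following exact values open.

\begin{problem}
What is $\kappa(\cW)$ for a complex orthogonal sum when $\binom{p+q-2}{p-1}$ is even? What is the largest value of $\sigma(\cW)$ among families in $\R^N$ which satisfy (H)?
\end{problem}

\end{document}
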